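# Cross-Validation from the Training Logits Alone: $\ell_1$-Regularized Multinomial Logistic Regression on Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the leave-one-out error of $\ell_1$-regularized multinomial logistic regression can be recovered from the training logits and labels, without the feature vectors, the weights or the regularization. The setting is a Gaussian mixture with a fixed number of classes, bounded means and unknown well-conditioned covariances. The class sizes are proportional to the dimension $N$, and the $\ell_1$ coefficient is of order $\sqrt N$. Our formula has the form of self-averaging approximate cross-validation, but its correction matrices are chosen to make the corrected logits as Gaussian as possible. We prove that these logits approach the leave-one-out logits. No $\ell_2$ term is needed, and the result extends to every convex regularization whose solutions are bounded and uniformly of full rank. With an $\ell_2$ coefficient of order $N$, the error is $O_P(N^{-1/2})$. If the classes share a covariance, one small logistic regression gives the correction, provided that a fitted coefficient matrix stays away from singularity.

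## 1 Introduction

Multinomial logistic regression (MLR) assigns to a feature vector $x\in\mathbb R^N$ the logits $u=W^\top x\in\mathbb R^L$ and the class probabilities $p_a(u)=e^{u_a}/\sum_j e^{u_j}$. Given data $\{(x_\mu,y_\mu)\}_{\mu=1}^M$, the estimator $\hat W$ minimizes

$$\mathcal H(W)=\sum_{\mu=1}^M q_{y_\mu}(W^\top x_\mu)+R(W),\qquad q_a(u)=-\ln p_a(u),\tag{1}$$

where $R$ is a convex regularization such as the $\ell_1$-norm. Its predictive performance is commonly assessed by leave-one-out (LOO) cross-validation (CV), which requires $M$ further optimizations.

Obuchi and Kabashima (2018) proposed two approximations of this procedure. The first inverts the Hessian on the active set. The second, self-averaging approximate CV (SAACV), expresses the LOO logit $z_\mu$ through the training logit $\hat u_\mu=\hat W^\top x_\mu$ as

$$z_\mu\approx\hat u_\mu+C\,b^\mu,\qquad b^\mu=\nabla q_{y_\mu}(\hat u_\mu).\tag{2}$$

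A single small matrix $C$, computed from the active set by a recursion, thus carries the whole effect of overfitting. The derivation neglects correlations among features and differences of scale among classes. The authors observed that the latter break the approximation, and suggested that a similar formula might account for the former.

In this paper we ask how much has to be known in order to find $C$. *Do the training logits and labels already determine it?* We show that they do for well-conditioned Gaussian mixtures with fixed $L$, class sizes proportional to $N$, and bounded fits uniformly of full rank. We allow one matrix per class. The reason is that the LOO logits within a class are nearly Gaussian, while $b^\mu$ is a nonlinear function of $\hat u_\mu$. Only the correct matrix makes the right-hand side of (2) Gaussian. We call the resulting procedure *blind CV* (BCV).

Approximate LOO formulas have been justified by Rahnama Rad and Maleki (2020), Auddy et al. (2024), Bellec (2025) and Lin et al. (2026), and accelerated by Nobel et al. (2024). For scalar outputs and Gaussian designs, Bellec (2026) obtains the error $O(N^{-1/2})$ with general finite-valued strongly convex penalties. These formulas all use the feature vectors and the penalty. Under strong convexity, BCV attains the same order in probability and uses neither.

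The forward description of training logits as proximal images of Gaussian vectors is also known. See Loureiro et al. (2021) for multiclass mixtures, Lyu et al. (2025) for the comparison of training and test logits, and Ghane et al. (2026) for a general min–max theorem with matrix variables. Those analyses start from the population parameters. Our contribution is the inverse statement, which to our knowledge is new, and its proof for the pure $\ell_1$ case. The criterion we minimize applies the idea of Box and Cox (1964) to the family of maps (2).

Section 2 derives the formula. Section 3 states its guarantees and examines its limitations, and Section 4 concludes. The technical proofs are in the appendices.

## 2 Formulation

Let $\hat W^{\backslash\mu}$ minimize the function $\mathcal H^{\backslash\mu}$ obtained by deleting the $\mu$th term of (1). The LOO logits and the LOO error are

$$z_\mu=(\hat W^{\backslash\mu})^\top x_\mu,\qquad \epsilon_{\rm LOO}=\frac1M\sum_\mu q_{y_\mu}(z_\mu).\tag{3}$$

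#### Notations

Adding a constant to all logits does not change the model. We therefore center the logits and the rows $W_i$ of $W$, so that they lie in $\mathbb V=\{u\in\mathbb R^L:\sum_a u_a=0\}$. We identify $\mathbb V$ isometrically with $\mathbb R^d$, $d=L-1$, and regard $W$ as an $N\times d$ matrix. The $\ell_1$ and elastic net regularizations of the uncentered weights become

$$R(W)=\sum_{i=1}^N\min_{t\in\mathbb R}\Big\{\lambda_1\|W_i+t\mathbf 1\|_1+\frac{\lambda_2}2|W_i+t\mathbf 1|^2\Big\}.\tag{4}$$

Here $|\cdot|$ is the Euclidean or Frobenius norm. The operator norm is $\|\cdot\|$, and $\sigma_{\min}$ is the smallest singular value.

The gradient of $q_a$ is $b_a(u)=p(u)-e_a$, and its Hessian is $F(u)=\operatorname{diag}p-pp^\top$. On $\mathbb V$,

$$|b_a|\le\sqrt2,\qquad \big(\min_jp_j(u)\big)I\preceq F(u)\preceq I,\qquad \min_jp_j(u)\ge e^{-2|u|}/L.\tag{5}$$

The size of class $a$ is $M_a$. The empirical law of $W^\top x_\mu$ over this class is $\nu_a(W)$, and $\nu_a=\nu_a(\hat W)$. We write $d_2$ for the quadratic Wasserstein distance and $d_{\rm BL}$ for the bounded Lipschitz distance. Positive constants $c,K$ do not depend on $N$ and may change from line to line.

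### 2.1 Approximate formula

Fix a class $a$. For a symmetric matrix $C\succeq0$, put $T_C(u)=u+Cb_a(u)$. This is a diffeomorphism of $\mathbb V$, and

$$|T_C^{-1}z-z|\le\sqrt2\|C\|,\qquad |T_C^{-1}z-T_C^{-1}z'|\le(1+\|C\|)|z-z'|.\tag{6}$$

Indeed, increments satisfy $\Delta b\cdot\Delta z\ge\Delta b\cdot\Delta u\ge|\Delta b|^2$. Hence $|\Delta b|\le|\Delta z|$, which gives injectivity and the Lipschitz bound. Brouwer's theorem gives surjectivity, and $\det(I+CF)\ge1$.

For $\theta=(n,Q,C)$ with $Q,C\succeq0$, let $P^a_\theta$ be the law of $T_C^{-1}Z$, where $Z\sim\mathcal N(n,Q)$. It depends continuously on $\theta$ in $d_2$. If (2) holds with Gaussian LOO logits, then $\nu_a$ is close to a law of this form. For $Q\succ0$, its density $\rho^a_\theta$ is given by

$$-\ln\rho^a_\theta(u)=\tfrac12\big|Q^{-1/2}(T_Cu-n)\big|^2+\tfrac12\ln\det(2\pi Q)-\ln\det(I+CF(u)).\tag{7}$$

This law determines its parameters.

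**Lemma 1.** *If $Q\succ0$ and $P^a_\theta=P^a_{\theta'}$, then $\theta=\theta'$.*

*Proof.* Absolute continuity gives $Q'\succ0$, and the two continuous densities agree everywhere. Let $w\in\mathbb V$ have a unique largest coordinate $j$. As $t\to\infty$ we have $b_a(tw)\to e_j-e_a$, so

$$-\ln\rho^a_\theta(tw)=\tfrac12t^2\,w^\top Q^{-1}w+t\,w^\top Q^{-1}\big(C(e_j-e_a)-n\big)+o(t).\tag{8}$$

For each $j$, these $w$ form an open set. The quadratic term therefore determines $Q$, and the linear term determines $C(e_j-e_a)-n$. The choice $j=a$ gives $n$. The other choices give $C$, because the vectors $e_j-e_a$ span $\mathbb V$. ∎

To select the matrix, we use the criterion

$$J_\nu(C)=\tfrac12\ln\det\operatorname{Cov}_\nu\big(u+Cb_a(u)\big)-\mathbb E_\nu\ln\det\big(I+CF(u)\big).\tag{9}$$

The BCV formula is

$$\hat C_a\in\operatorname*{arg\,min}_{C\succeq0}J_{\nu_a}(C),\qquad \tilde z_\mu=\hat u_\mu+\hat C_{y_\mu}b^\mu,\qquad \epsilon_{\rm BCV}=\frac1M\sum_\mu q_{y_\mu}(\tilde z_\mu).\tag{10}$$

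It has no tuning parameter, and the next lemma shows that no upper bound on $C$ need be known.

**Lemma 2.** *Let $\theta=(n,Q,C)$ with $Q\succ0$, and let $d_2(\nu^{(k)},P^a_\theta)\to0$. For large $k$, $J_{\nu^{(k)}}$ attains its minimum over $C'\succeq0$, and its minimizers converge to $C$.*

*Proof.* Put $D=C'(I+C')^{-1}$ and $T^D(u)=(I-D)u+Db_a(u)$. The factors $\det(I-D)$ cancel in (9), so

$$J_\nu(C')=\tilde J_\nu(D):=\tfrac12\ln\det\operatorname{Cov}_\nu(T^Du)-\mathbb E_\nu\ln\det(I-D+DF).$$

This expression makes sense on the compact set $0\preceq D\preceq I$, since

$$\det(I-D+DF)=\det\big(I-(I-F)^{1/2}D(I-F)^{1/2}\big)\in[\det F,1].$$

By (5), the logarithm of this determinant is bounded in modulus by $K(1+|u|)$.

Each $T^D$ is injective. In an eigenbasis of $D$, the equation $(I-D)\Delta u=-D\Delta b$ gives $\Delta u\cdot\Delta b\le0$, and strict convexity of $q_a$ forces $\Delta u=0$. The image $P_D$ of $P=P^a_\theta$ under $T^D$ thus has a density. Changing variables in the differential entropy gives

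$$\tilde J_P(D)=\mathrm{KL}(P_D\,\|\,G_D)+\text{const},\tag{11}$$

where $G_D$ is the Gaussian law with the mean and covariance of $P_D$.

The divergence vanishes at $C'=C$, and by Lemma 1 at no other finite $C'$. If $D$ has an eigenvalue one, then a component of $T^D$ is bounded and $P_D$ is not Gaussian. Hence $\tilde J_P$ has the unique minimizer $C(I+C)^{-1}$.

Finally, the integrands are jointly continuous in $(u,D)$, and $d_2$-convergence makes $|u|^2$ uniformly integrable. Hence $\tilde J_{\nu^{(k)}}$ converges uniformly to the continuous function $\tilde J_P$, and the claim follows. ∎

#### 2.1.1 Binomial case

For $L=2$, $C$ is a number and (10) reduces to a convex problem. The function

$$(s,t)\mapsto\tfrac12\operatorname{Var}_\nu(su+tb_a(u))-\mathbb E_\nu\ln(s+tF(u))$$

is convex on $s>0$, $t\ge0$, and its minimum along the ray $t=Cs$ is $J_\nu(C)+\frac12$.

### 2.2 Further simplified approximation

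A convex version is available for any $L$ when the classes share a covariance, in which case $Q$ and $C$ are common to all classes. Put $\bar p=p-\mathbf 1/L$ and $\bar e_a=e_a-\mathbf 1/L$. For $\theta_a=(n_a,Q,C)$, eq. (7) becomes

$$\ln\rho^a_{\theta_a}(u)=(n_a+C\bar e_a)^\top Q^{-1}\big(u+C\bar p(u)\big)+\text{const}_a+f(u),\tag{12}$$

where $f$ does not depend on $a$. The label therefore follows another MLR, whose features are the training logits and probabilities. This suggests solving

$$(\hat\alpha,\hat\Gamma_1,\hat\Gamma_2)\in\operatorname*{arg\,min}_{\alpha\in\mathbb V,\ \Gamma_1,\Gamma_2\in\mathbb R^{d\times d}}\ \sum_\mu q_{y_\mu}\big(\alpha+\Gamma_1\hat u_\mu+\Gamma_2\,\bar p(\hat u_\mu)\big)\tag{13}$$

and using $\hat C_a=\hat\Gamma_1^{-1}\hat\Gamma_2$ for all classes.

### 2.3 Summary of procedures

The input is the list $\{(\hat u_\mu,y_\mu)\}_\mu$.

1. Center the logits, and compute $b^\mu$ and $F(\hat u_\mu)$.
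2. Minimize (9) in each class. For a common covariance, (13) may be solved instead.
3. Return $\tilde z_\mu$ and $\epsilon_{\rm BCV}$ from (10).

Evaluating all $L$ criteria once costs $O(ML^3)$ operations, regardless of $N$. The uniform convergence in Lemma 2 shows that, for consistency, it suffices to search a grid of matrices $0\preceq D\prec I$ whose mesh tends to zero arbitrarily slowly. A gradient evaluation in (13) costs $O(ML^2)$.

## 3 Accuracy of the approximation

### 3.1 On Gaussian mixtures

We let $N\to\infty$ with $L\ge2$ and $\kappa\ge1$ fixed. "With high probability" means with probability tending to one.

**(A1)** The labels are deterministic, with $N/\kappa\le M_a\le\kappa N$. The feature vectors are independent, with law $\mathcal N(m_a,\Sigma_a)$ in class $a$, where $|m_a|\le\kappa$ and $\kappa^{-1}I\preceq\Sigma_a\preceq\kappa I$.

**(A2)** $R$ is a deterministic closed proper convex function, which may depend on $N$. For some constant $K_0$, the following holds with high probability. The functions $\mathcal H$ and $\mathcal H^{\backslash\mu}$, $1\le\mu\le M$, have minimizers, and all of these satisfy $|W|\le K_0$. Those of $\mathcal H$ also satisfy $\sigma_{\min}(W)\ge1/K_0$.

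The prediction error of the fit is $\epsilon_{\rm pred}=\sum_a\frac{M_a}M\,\mathbb E_{x\sim\mathcal N(m_a,\Sigma_a)}\,q_a(\hat W^\top x)$.

#### 3.1.1 Result

**Theorem 3.** *Assume (A1) and (A2). With high probability, $\hat W$ and all $\hat W^{\backslash\mu}$ are unique and the matrices in (10) exist. The quantities*

$$\frac1M\sum_\mu|\tilde z_\mu-z_\mu|^2,\qquad \epsilon_{\rm BCV}-\epsilon_{\rm LOO},\qquad \epsilon_{\rm BCV}-\epsilon_{\rm pred}\tag{14}$$

*tend to zero in probability. If $R-\delta N|W|^2/2$ is convex for a fixed $\delta>0$, the first is $O_P(N^{-1})$ and the other two are $O_P(N^{-1/2})$.*

For the $\ell_1$-regularization at scale $\sqrt N$, nothing has to be assumed about the solution.

**Theorem 4.** *Assume (A1), and let $R$ be given by (4) with $\sqrt N/\kappa\le\lambda_1\le\kappa\sqrt N$ and $0\le\lambda_2\le\kappa N$. Then (A2) holds. Thus the quantities (14) tend to zero in probability, including when $\lambda_2=0$. The rates of Theorem 3 hold when $\lambda_2\ge N/\kappa$.*

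The simplified version requires one more condition, which can be checked from its output.

**Theorem 5.** *Assume (A1), (A2) and $\Sigma_1=\dots=\Sigma_L$. Then (13) has a solution with high probability. Fix $\eta>0$, and use $\hat C_a=\hat\Gamma_1^{-1}\hat\Gamma_2$ on the event $\sigma_{\min}(\hat\Gamma_1)\ge\eta$. The quantities (14), multiplied by the indicator of this event, tend to zero in probability.*

#### 3.1.2 Derivation

The probabilistic ingredient is a justification of (2) without strong convexity. It is proved in Appendices A–C.

**Proposition 6.** *Assume (A1) and (A2), and put $n_a=\hat W^\top m_a$ and $Q_a=\hat W^\top\Sigma_a\hat W$. There are random matrices $C_a\succeq0$, equal for classes with equal covariances and bounded by a constant with high probability, such that in probability*

$$\frac1M\sum_\mu|\hat u_\mu+C_{y_\mu}b^\mu-z_\mu|^2\to0,\qquad d_2\Big(\frac1{M_a}\sum_{y_\mu=a}\delta_{z_\mu},\ \mathcal N(n_a,Q_a)\Big)\to0.\tag{15}$$

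*By (6), it follows that $d_2(\nu_a,P^a_{\theta_a})\to0$ in probability, where $\theta_a=(n_a,Q_a,C_a)$.*

*Proof of Theorem 3.* With high probability, $\theta_a$ lies in a fixed compact set $\Theta$ on which $Q\succ0$. By compactness and continuity of $\theta\mapsto P^a_\theta$, Lemma 2 holds uniformly over $\Theta$. Hence $\hat C_a-C_a\to0$ in probability. Since $b^\mu$ is bounded and $q_a$ is Lipschitz, (15) gives the three limits. Uniqueness is proved in Appendix A, and the rates in Appendix D. ∎

*Proof of Theorem 5.* By the same compactness argument, it suffices to treat deterministic sequences with $M_a/M\to\pi_a>0$ and $\nu_a\to P^a_{(n_a,Q,C)}$ in $d_2$, where $Q\succ0$. The objective (13), divided by $M$, converges pointwise to the cross-entropy under the limiting mixture.

By (12), this limit has a minimizer of the form $(\alpha,\Gamma,\Gamma C)$. It is unique because the components of $(1,u,\bar p(u))$ are linearly independent functions: $u$ is unbounded in every direction, while $\bar p$ is bounded and has open range. Pointwise convergence of finite convex functions is locally uniform. Thus minimizers of (13) eventually exist and converge, and $\hat\Gamma_2-\hat\Gamma_1C\to0$. We multiply by $\hat\Gamma_1^{-1}$ and conclude as above. ∎

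Theorem 4 is proved in Appendix E.

### 3.2 When does BCV fail?

BCV attributes the non-Gaussian shape of the training logits to overfitting, so some assumption on the feature distribution is necessary. For example, let $R$ force $W=W_0$, of rank $d$. Draw the features so that $W_0^\top x$ has law $P^a_\theta$ in class $a$, with $Q,C\succ0$. There is then no overfitting, and $z_\mu=\hat u_\mu$. Lemma 2 nevertheless gives $\hat C_a\to C$. By convexity,

$$\epsilon_{\rm BCV}-\epsilon_{\rm LOO}\ge\frac1M\sum_\mu(b^\mu)^\top\hat C_{y_\mu}b^\mu,$$

and the right-hand side has a positive limit. Hessian-based formulas do not rely on this shape, and are the safer choice when the features are available and normality is doubtful.

The nonlinearity of the softmax is also essential. For the square loss, $T_C$ is affine and (9) does not depend on $C$.

Assumption (A1) allows correlated features and the amplification of some classes by a fixed factor, the latter being the situation where SAACV was seen to fail. It excludes the equicorrelated noise also tested by Obuchi and Kabashima (2018), whose largest eigenvalue grows with $N$. Our results do not cover growing $L$ or rank-deficient fits, and we prove no rate for $\lambda_2=0$. For $L\ge3$, we have no guarantee that local search finds the global minimum of (9).

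## 4 Conclusion

We have shown that the training logits and labels of the $\ell_1$-regularized MLR asymptotically determine its LOO logits and its prediction error. This holds for the Gaussian mixtures (A1), with $\lambda_1$ of order $\sqrt N$. The same formula serves all convex regularizations satisfying (A2), and it need not be told which one was used. The guarantees are asymptotic, and the numerical accuracy at moderate sizes remains to be examined.

## Appendix A. Nearly optimal weights

In Appendices A–D we set $R=+\infty$ outside the ball $|W|\le K_0$. By (A2), with high probability this changes none of the full or LOO minimizers.

Let $X$ be the $M\times N$ matrix of features. Standard Gaussian bounds give $\mathbb E\|X\|^k\le K_kN^{k/2}$. They also show that $\mathcal E=\{\|X\|\le K\sqrt N\}$ has probability at least $1-e^{-cN}$ for a suitable $K$.

The function $\ell(U)=\sum_\mu q_{y_\mu}(U_\mu)$ is strictly convex with a 1-Lipschitz gradient. Thus $X\hat W$ and $B=\nabla\ell(X\hat W)$ do not depend on the choice of minimizer. Since $-X^\top B\in\partial R(\hat W)$,

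$$\tfrac12|\nabla\ell(XW)-B|^2\le\ell(XW)-\ell(X\hat W)-\langle B,X(W-\hat W)\rangle\le\mathcal H(W)-\min\mathcal H.\tag{16}$$

Put $S(s)=\{W:\mathcal H(W)\le\min\mathcal H+s\}$. The Gaussian width of a set is $\omega(S)=\mathbb E_G\sup_{W\in S}\langle G,W\rangle$, with $G$ standard Gaussian. We use two elementary facts. First, $\operatorname{diam}S\le\sqrt{2\pi}\,\omega(S)$. Second, by Jensen's inequality, such an expected supremum increases with the covariance of the centered Gaussian matrix.

**Lemma 7.**

*(a) For $|W|\le K_0$, the matrix $\nabla\ell(XW)$ has rank $d$. On $\mathcal E$, its smallest singular value is at least $c\sqrt N$.*

*(b) If a random $W$ satisfies $\mathcal H(W)-\min\mathcal H=o_P(N)$, then $d_{\rm BL}(\nu_a(W),\nu_a)\to0$ in probability.*

*(c) For $0\le s\le1$, $\mathbb E[\sigma_{\min}(B)\,\omega(S(s))]\le K\sqrt{sN}$. In particular, $\hat W$ is almost surely unique.*

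*Proof.* (a) Let $v\in\mathbb V$ be a unit vector whose largest coordinate is $v_a$. Then

$$-v\cdot b_a(u)=\sum_jp_j(u)(v_a-v_j)\ge L^{-1/2}\min_jp_j(u)>0.$$

On $\mathcal E$ we have $|XW|^2\le KN$, so half of the samples in class $a$ have logits bounded by a constant. Now use (5).

(b) The middle expression in (16) is a sum of nonnegative terms. If $|\hat u_\mu|\le T$, the $\mu$th term is at least $c_T\min(1,|W^\top x_\mu-\hat u_\mu|^2)$. On $\mathcal E$, the fraction of other indices is at most $K/T^2$. Let $N\to\infty$ and then $T\to\infty$.

(c) We partially resample the noise, in the spirit of work on near-maxima of Gaussian fields (Chatterjee, 2014; Ding et al., 2015). Let $\Xi=X-\mathbb EX$, and let $\Xi'$ be an independent copy. For $0<t\le1$, put $\Delta=t\Xi'-(1-\sqrt{1-t^2})\Xi$. Then $X+\Delta$ has the law of $X$. Denote its cost function by $\mathcal H_t$. For $W\in S(s)$, smoothness and (16) give

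$$\begin{aligned}\mathcal H_t(W)&\le\min\mathcal H+s+\langle B,\Delta W\rangle+\sqrt{2s}\,|\Delta W|+\tfrac12|\Delta W|^2\\&\le\min\mathcal H+2s+t\langle\Xi'^\top B,W\rangle+Kt^2\big(N+\|\Xi\|^2+\|\Xi'\|^2\big).\end{aligned}$$

Minimize over $S(s)$ and use $\mathbb E\min\mathcal H_t=\mathbb E\min\mathcal H$. This yields

$$\mathbb E\sup_{W\in S(s)}\langle-\Xi'^\top B,W\rangle\le2s/t+KtN.$$

Given $X$, the centered Gaussian matrix $\Xi'^\top B$ has covariance

$$\sum_\mu\Sigma_{y_\mu}\otimes b^\mu(b^\mu)^\top\succeq\kappa^{-1}\sigma_{\min}(B)^2I.$$

Taking $t=\sqrt{s/N}$ proves the bound for $s>0$, and $s=0$ follows by monotonicity. By (a), $S(0)$ almost surely has zero width, so it is a single point. ∎

The lemma applies equally after adding or removing a fixed number of samples.

## Appendix B. Strongly convex regularization

In this appendix, $R-\delta N|W|^2/2$ is convex with $0<\delta\le1$. No rank condition is used. Constants $K_\delta$ are bounded by a polynomial in $1/\delta$. Since $-x_\mu(b^\mu)^\top\in\partial\mathcal H^{\backslash\mu}(\hat W)$,

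$$|\hat W-\hat W^{\backslash\mu}|\le\sqrt2\,|x_\mu|/(\delta N).\tag{17}$$

**Lemma 8.**

*(a) There are random $C_a\succeq0$, with $C_a\preceq\tau C_j$ whenever $\Sigma_a\preceq\tau\Sigma_j$, such that*
$$\sum_\mu\mathbb E|\hat u_\mu+C_{y_\mu}b^\mu-z_\mu|^2\le K_\delta.$$

*(b) If $|\varphi(z)-\varphi(z')|\le(1+|z|+|z'|)|z-z'|$, then*
$$\mathbb E\Big(\frac1{M_a}\sum_{y_\mu=a}\varphi(z_\mu)-\int\varphi\,d\mathcal N(n_a,Q_a)\Big)^2\le K_\delta/N.$$

*(c) The entries of $Q_a$ have variance at most $K_\delta/N$.*

*(d) If $\delta\ge c/\ln N$, these $C_a$ satisfy the conclusions of Proposition 6.*

*Proof.* (a) This is a multiclass version of the argument in Bellec (2025, Proposition 1.1). We use the following inequality of Bellec and Zhang (2021). If $g\sim\mathcal N(0,I_N)$ and $f:\mathbb R^N\to\mathbb R^N$ is continuously differentiable, then

$$\mathbb E(g\cdot f-\operatorname{div}f)^2\le\mathbb E|f|^2+\mathbb E|\nabla f|^2,\tag{18}$$

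whenever the right-hand side is finite.

First we smooth the penalty. Replace $R-\delta N|W|^2/2$ by its Moreau envelope with parameter $1/k$. Convolve this with a smooth symmetric kernel of radius $1/k$, which changes it by at most $1/(2k)$, and add back the quadratic term. Call the result $R_k$. By monotone convergence of the envelopes and strong convexity, the full and LOO minimizers converge to the original ones as $k\to\infty$. So does the minimizer of $R_k$ itself. For large $k$, the smoothed solution therefore satisfies

$$|\hat W|\le K_0+1+\sqrt{2M}\,\|X\|/(\delta N).$$

For the smoothed problem, let $G\succeq\delta NI$ be the Hessian of $\mathcal H$ at $\hat W$. Define $C_a$ by

$$v^\top C_av'=\operatorname{tr}\big(G^{-1}(\Sigma_a\otimes v'v^\top)\big).$$

These matrices are symmetric, obey the stated order relations, and satisfy $0\preceq C_a\preceq(\kappa/\delta)I$.

Fix $\mu$ in class $a$ and a unit vector $v$. Condition on the other samples, write $x_\mu=m_a+\Sigma_a^{1/2}g$, and put $f(g)=\Sigma_a^{1/2}(\hat W-\hat W^{\backslash\mu})v$. Differentiating the stationarity condition gives $\nabla f=-A_1-A_2$, where

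$$A_1\zeta=\Sigma_a^{1/2}G^{-1}\big[\Sigma_a^{1/2}\zeta\,(b^\mu)^\top\big]v,\qquad A_2\zeta=\Sigma_a^{1/2}G^{-1}\big[x_\mu\big(F(\hat u_\mu)\hat W^\top\Sigma_a^{1/2}\zeta\big)^\top\big]v.$$

We have $\operatorname{tr}A_1=v^\top C_ab^\mu$ and $\|A_1\|\le K/(\delta N)$. The map $A_2$ has rank at most $d$ and norm at most $K|x_\mu||\hat W|/(\delta N)$. Together with (17), this shows that $|f|$, $|\nabla f|$, $\operatorname{tr}A_2$ and $m_a^\top(\hat W-\hat W^{\backslash\mu})v$ have second moments at most $K_\delta/N$. Since

$$v\cdot(\hat u_\mu-z_\mu)=g\cdot f+m_a^\top(\hat W-\hat W^{\backslash\mu})v,$$

inequality (18) proves (a) for $R_k$, uniformly in large $k$.

To pass to the limit, minimize $\sum_\mu|\hat u_\mu+C_{y_\mu}b^\mu-z_\mu|^2$ over the compact set of tuples $(C_a)$ satisfying the above bounds and order relations. The minimum is continuous in the logits. Fatou's lemma and a measurable choice of minimizer give (a) for $R$.

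(b) Let $\bar\varphi(W)=\mathbb E\varphi(W^\top x)$ with $x\sim\mathcal N(m_a,\Sigma_a)$. This function is $K$-Lipschitz on the ball. Put $Y_\mu=\varphi(z_\mu)-\bar\varphi(\hat W^{\backslash\mu})$. Let $Y_\mu^{\mu'}$ be the same quantity when sample $\mu'$ is also left out. Both have zero mean with respect to $x_\mu$, and $Y_\mu^{\mu'}$ does not depend on $x_{\mu'}$. For $\mu\ne\mu'$, it follows that

$$\mathbb EY_\mu Y_{\mu'}=\mathbb E(Y_\mu-Y_\mu^{\mu'})(Y_{\mu'}-Y_{\mu'}^{\mu})\le K\,\mathbb E|\hat W^{\backslash\mu}-\hat W^{\backslash\mu\mu'}|^2\le K_\delta/N.$$

Also $\mathbb EY_\mu^2\le K$. Sum these bounds, and use (17) to replace $\bar\varphi(\hat W^{\backslash\mu})$ by $\bar\varphi(\hat W)$.

(c) Comparing the stationarity conditions for two designs gives

$$\delta N\,|\hat W(X)-\hat W(X')|\le(\sqrt{2M}+K_0\|X\|)\,|X-X'|.$$

The Gaussian Poincaré inequality then gives the claim.

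(d) Here $K_\delta/N\to0$, so (a) gives the first limit in (15). For the second, apply (b) to $|z|^2$ and to a countable convergence-determining family of bounded Lipschitz functions, and recall that $(n_a,Q_a)$ is bounded.

With high probability, both $\sum_\mu|z_\mu|^2$ and $\sum_\mu|\hat u_\mu|^2$ are now at most $KN$. The same holds for $\sum_\mu|C_{y_\mu}b^\mu|^2$, by (a). Since $C_a\preceq\kappa^2C_j$ for all $a,j$, Lemma 7(a) gives

$$cN\operatorname{tr}C_a\le\operatorname{tr}(C_aB^\top B)\le\kappa^2\sum_\mu(b^\mu)^\top C_{y_\mu}b^\mu\le KN.$$

The resulting bound on $C_a$ does not depend on $\delta$. ∎

## Appendix C. Removing strong convexity

A vanishing quadratic perturbation barely changes the training logits, by Lemma 7(b). It could still change the weights in the kernel of $X$, and hence the predictions. We exclude this by looking at the tails of the logit distribution. A sample that is already classified correctly with high confidence hardly moves the solution, so these tails reveal the covariance of the test logits.

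For a fixed $d\times d$ matrix $A\succ0$, let $W^A$ minimize

$$\mathcal H(W)+\frac N{\ln N}\operatorname{tr}(AW^\top\Sigma_1W),$$

and let $W^{A,\backslash\mu}$ be its LOO version.

**Lemma 9.** *Suppose that $\sigma_{\min}(\hat W)\ge c$ with high probability. Then $|\hat W-W^I|\to0$ in probability. Also $|\hat W^{\backslash\mu}-W^{I,\backslash\mu}|\to0$ in probability, for every deterministic choice $\mu=\mu(N)$.*

*Proof.* Lemma 8 applies to $W^A$. Let $\theta^A=(n^A,Q^A,C^A)$ be its parameters for class 1. Since $\mathcal H(W^A)-\min\mathcal H=O(N/\ln N)$, Lemmas 7(b) and 8(d) give

$$d_{\rm BL}(\nu_1,P^1_{\theta^A})\to0\quad\text{in probability, for each }A.\tag{19}$$

It suffices to argue along a further subsequence of any given subsequence. By Lemma 8(c), we may assume that $Q^I$ converges in probability to a deterministic $Q_*$. We may also assume that $Q=\hat W^\top\Sigma_1\hat W$ converges in law to a possibly random $Q_\infty\succeq cI$. We shall prove $Q_\infty=Q_*$.

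*Step 1: an upper bound on the tail.* Add an independent sample $x_0$ of class 1, and let $\hat W^+$ be the new minimizer. Put $u^0=\hat W^\top x_0$ and $u^+=(\hat W^+)^\top x_0$. Optimality of $\hat W^+$ and $q_1\ge0$ imply

$$\hat W^+\in S(q_1(u^0)).\tag{20}$$

Since $q_1(u^0)=O_P(1)$, Lemma 7(b) shows that (19) also holds for $\nu_1(\hat W^+)$. By exchangeability, the law of $u^+$ is $\mathbb E\,\nu_1(\hat W^+)$.

Fix $w\in\mathbb V$ with $w_1>w_j$ for all $j\ne1$, and a unit vector $v$ with $v\cdot w>0$. Constants may now depend on $w$. The boundedness of $\theta^I$, eq. (6) and the Gaussian tail bound give, for large fixed $t$,

$$\limsup_N\mathbb P(|u^+-tw|\le2)\le\exp\Big(-\frac{(t\,v\cdot w-K)^2}{2\,v^\top Q_*v}\Big).\tag{21}$$

The right-hand side is read as zero if $v^\top Q_*v=0$.

*Step 2: a lower bound on the tail.* Choose $\gamma$ such that $2\eta:=\mathbb P(w^\top Q_\infty^{-1}w<\gamma)>0$. If $|u^0-tw|\le1$, then $q_1(u^0)\le s_t:=Ke^{-ct}$. By Lemma 7(a,c) and Markov's inequality,

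$$\mathbb P\big(\omega(S(s_t))>s_t^{1/4}\big)\le Ks_t^{1/4}+o(1).$$

For all large $t$, and then all large $N$, the event

$$\mathcal G=\{Q\succeq cI,\quad w^\top Q^{-1}w<\gamma,\quad\omega(S(s_t))\le s_t^{1/4}\}$$

therefore has probability at least $\eta$. It depends only on $X$.

Condition on $X\in\mathcal G$ and decompose

$$x_0=m_1+\Sigma_1\hat WQ^{-1}(u^0-\hat W^\top m_1)+x^\perp.$$

The vector $x^\perp$ is centered Gaussian and independent of $u^0$, with covariance at most $\kappa I$. When $|u^0-tw|\le1$, we have $|x_0-x^\perp|\le Kt$. Moreover,

$$\mathbb E_{x^\perp}\sup_{W\in S(s_t)}|(W-\hat W)^\top x^\perp|\le K\omega(S(s_t)),$$

by applying the covariance comparison to $\pm x^\perp e^\top$ for $e$ in an orthonormal basis of $\mathbb V$. With (20) and the diameter bound, we obtain

$$\mathbb E\big[\,|u^+-u^0|\ \big|\ X,u^0\big]\le Kt\,s_t^{1/4}\le\tfrac12$$

for large $t$. Thus $|u^+-tw|\le2$ with conditional probability at least $1/2$. Given $X$, the law of $u^0$ is $\mathcal N(\hat W^\top m_1,Q)$. Integrating its density over $|u^0-tw|\le1$ gives

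$$\liminf_N\mathbb P(|u^+-tw|\le2)\ge c\eta\exp(-\gamma t^2/2-Kt).\tag{22}$$

Comparing (21) and (22) as $t\to\infty$, we find $\gamma\,v^\top Q_*v\ge(v\cdot w)^2$. By homogeneity, this holds for all $v$. The admissible $w$ span $\mathbb V$, so $Q_*\succ0$. Taking $v=Q_*^{-1}w$ gives $\gamma\ge w^\top Q_*^{-1}w$. Hence, for each admissible $w$,

$$w^\top Q_\infty^{-1}w\ge w^\top Q_*^{-1}w\quad\text{almost surely}.\tag{23}$$

*Step 3: the opposite inequality.* Since $Q_*\succ0$, eq. (19), Lemma 1 and compactness imply $\theta^A-\theta^I\to0$ in probability. In particular, $Q^A\to Q_*$ for each $A$. Optimality of $W^A$, together with $\mathcal H(\hat W)\le\mathcal H(W^A)$, gives

$$\operatorname{tr}(AQ)\ge\operatorname{tr}(AQ^A)+\operatorname{tr}\big(A(\hat W-W^A)^\top\Sigma_1(\hat W-W^A)\big).\tag{24}$$

Using a countable dense set of matrices $A$, we get $Q_\infty\succeq Q_*$ almost surely. The matrix $Q_*^{-1}-Q_\infty^{-1}$ is then positive semidefinite. By (23), its quadratic form vanishes on a basis, so it is zero. Thus $Q\to Q_*$ in probability, and (24) with $A=I$ proves the first assertion.

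*Step 4: the LOO solution.* Inequality (24) also holds for the data without sample $\mu$. By (17), $|W^{A,\backslash\mu}-W^A|\to0$ in probability. Every limit in law of $(\hat W^{\backslash\mu})^\top\Sigma_1\hat W^{\backslash\mu}$ therefore dominates $Q_*=Q_\infty\succeq cI$. The reduced data set thus satisfies the hypothesis of the lemma, and the first assertion applies to it. ∎

*Proof of Proposition 6.* Take the matrices $C_a$ given by Lemma 8 for $W^I$. The conclusions hold for $W^I$, and it remains to replace it by $\hat W$. By Lemma 9, $n_a$ and $Q_a$ change by $o_P(1)$, and $|X(\hat W-W^I)|^2=o_P(N)$. By independence of $x_\mu$ from the LOO solutions,

$$\frac1M\sum_\mu\mathbb E\big|(\hat W^{\backslash\mu}-W^{I,\backslash\mu})^\top x_\mu\big|^2\le K\max_\mu\mathbb E|\hat W^{\backslash\mu}-W^{I,\backslash\mu}|^2.$$

The right-hand side tends to zero by Lemma 9 and boundedness. As $b_a$ is Lipschitz and $C_a$ is bounded with high probability, (15) follows. ∎

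## Appendix D. The rate in Theorem 3

Let $\delta$ be fixed, and take $C_a$ from Lemma 8 applied to $R$ itself. Fix a class and omit its index. By Lemma 8(d) and Section 3.1.2, $\theta\in\Theta$ with high probability and $\hat C-C\to0$. Both matrices thus lie, with high probability, in a fixed set $\mathcal C=\{0\preceq C'\preceq KI\}$.

We first establish quadratic growth. Given $C'$, let $n',Q'$ be the mean and covariance of $T_{C'}u$ under $P_\theta$, and put $\theta'=(n',Q',C')$. By (11),

$$J_{P_\theta}(C')-J_{P_\theta}(C)=\mathrm{KL}(P_\theta\,\|\,P_{\theta'}).$$

On compact parameter sets with $Q\succ0$, the derivatives of (7) in $\theta$ up to order three are bounded by $K(1+|u|^2)$. The divergence is therefore half the Fisher information form evaluated at $\theta'-\theta$, plus $O(|\theta'-\theta|^3)$.

This form is positive definite. Indeed, suppose that the score vanishes identically in a direction $(\dot n,\dot Q,\dot C)$. Differentiating (7) and evaluating at $u=tw$ yields the differentiated form of (8). The $t^2$ term gives $\dot Q=0$. The $t$ term then gives $\dot C(e_j-e_a)=\dot n$ for all $j$, so $\dot n=0$ and $\dot C=0$. By compactness, uniformly for $\theta\in\Theta$ and $C'$ near $C$,

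$$J_{P_\theta}(C')-J_{P_\theta}(C)\ge c|C'-C|^2.\tag{25}$$

Next we show that

$$\sup_{C'\in\mathcal C}\big|\nabla J_\nu(C')-\nabla J_{P_\theta}(C')\big|=O_P(N^{-1/2}).\tag{26}$$

The covariances in $J_{P_\theta}$ are uniformly nonsingular on $\Theta\times\mathcal C$. It therefore suffices to bound $\int\psi\,d(\nu-P_\theta)$ uniformly for two kinds of $\psi$: monomials of degree at most two in $(u,b_a(u))$, and entries of $\nabla_{C'}\ln\det(I+C'F(u))$.

Put $\varphi_{C,C'}=\psi\circ T_C^{-1}$. The map $T_C^{-1}z-z$ has bounded derivatives of every order in $(z,C)$, for $C\in\mathcal C$. Hence $\varphi_{C,C'}$ and each of its derivatives in $(C,C')$ satisfy the hypothesis of Lemma 8(b), up to constant factors. By Lemma 8(a) and the Cauchy–Schwarz inequality, uniformly in $C'$,

$$\int\psi\,d(\nu-P_\theta)=\frac1{M_a}\sum_{y_\mu=a}\varphi_{C,C'}(z_\mu)-\int\varphi_{C,C'}\,d\mathcal N(n,Q)+O_P(N^{-1/2}).$$

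Regard the first two terms as a function of $(C,C')$ on the convex body $\mathcal C\times\mathcal C$. The Sobolev inequality bounds its supremum by the $L^2$-norms of finitely many derivatives. By Lemma 8(b), each norm is $O_P(N^{-1/2})$. This proves (26).

Since $J_\nu(\hat C)\le J_\nu(C)$, eqs. (25) and (26) give $c|\hat C-C|^2\le O_P(N^{-1/2})|\hat C-C|$. Thus $|\hat C-C|=O_P(N^{-1/2})$. Lemma 8(a) now gives the first two rates, and Lemma 8(b) applied to $q_a/\sqrt2$ gives the third. ∎

## Appendix E. The $\ell_1$-regularization

We prove Theorem 4. Since $W_i\perp\mathbf 1$, the penalty (4) has the form

$$R(W)=\sum_ir(W_i)+\frac{\lambda_2}2|W|^2.$$

Here $r$ is convex and $\sqrt L\lambda_1$-Lipschitz, with $r(0)=0$ and $r(w)\ge\lambda_1|w|$. This gives existence of minimizers, and the required strong convexity when $\lambda_2\ge N/\kappa$.

**The upper bound.** Split each class into two halves. We claim that, for some $\rho,c>0$ and with high probability, each half $\mathcal I$ satisfies

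$$\sum_{\mu\in\mathcal I}(x_\mu\cdot w)_+\ge cN|w|\quad\text{for all }w\text{ with at most }\rho N\text{ nonzero entries}.\tag{27}$$

For a fixed unit vector, (A1) bounds the mean of the sum below by $3cN$. By Gaussian concentration, the sum exceeds $2cN$ except with probability $e^{-c'N}$. On $\mathcal E$, it is $KN$-Lipschitz in $w$. A sufficiently fine net of the sparse unit vectors has at most $(K/\rho)^{\rho N}$ elements. A union bound proves (27) for small $\rho$.

Let $W$ be any full or LOO minimizer. Comparison with zero shows that its loss is at most $M\ln L$ and that $\sum_i|W_i|\le K\sqrt N$. Put $w=W(e_j-e_a)$, so that $\|w\|_1\le K\sqrt N$ and $q_a(W^\top x)\ge(x\cdot w)_+$. Write $w=w'+w''$, where $w'$ retains the $\lfloor\rho N\rfloor$ entries of largest modulus. Then $|w''|^2\le\|w\|_1^2/(\rho N)\le K$.

Apply (27) to a half of class $a$ that does not contain the omitted sample. On $\mathcal E$,

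$$cN|w'|\le M\ln L+\sqrt M\,\|X\|\,|w''|\le KN.$$

Hence $|W|\le K_0$ for a constant $K_0$, simultaneously for all the minimizers.

**The lower bound.** For a unit vector $v\in\mathbb V$, define

$$\Phi=\min_{|W|\le K_0+1}\mathcal H(W),\qquad\Phi_v=\min_{|W|\le K_0,\ Wv=0}\mathcal H(W).$$

We show that $\Phi_v-\Phi\ge cN$ with high probability, where $c$ does not depend on $v$.

Let $W^\circ$ attain $\Phi_v$, and put $B^\circ=\nabla\ell(XW^\circ)$. Let $g_i=(B^\circ)^\top X_i$, where $X_i$ is the $i$th column of $X$. Define

$$\mathcal J=\{i:g_i\cdot v\ge\sqrt L\lambda_1+\sqrt N\}.$$

Subtract $\tau v/\sqrt N$ from the rows of $W^\circ$ in $\mathcal J$, with $0<\tau\le1$. The $\ell_2$ term has no first-order change, because $W^\circ v=0$. On $\mathcal E$, the change in $\mathcal H$ is therefore at most $(-\tau+K\tau^2)|\mathcal J|$. Taking $\tau$ small gives

$$\Phi_v-\Phi\ge c\,|\mathcal J|\,\mathbf 1_{\mathcal E}.\tag{28}$$

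To estimate $|\mathcal J|$, we leave out one feature. Let $W^{(i)}$ solve the problem defining $\Phi_v$ with the extra constraint $W_i=0$. Put $B^{(i)}=\nabla\ell(XW^{(i)})$, which does not depend on $X_i$, and $h_i=(B^{(i)})^\top X_i$.

Suppose that the component $h_i^\perp$ orthogonal to $v$ has norm at most $\lambda_1$. Then $h_i\cdot w+r(w)\ge0$ for all $w\perp v$. Zeroing a row preserves feasibility, so $W^{(i)}$ satisfies the first-order optimality condition without the extra constraint. In that case $B^{(i)}=B^\circ$ and $h_i=g_i$. Consequently,

$$|h_i^\perp|\le\lambda_1\quad\text{and}\quad h_i\cdot v\ge\sqrt L\lambda_1+\sqrt N\quad\Longrightarrow\quad i\in\mathcal J.\tag{29}$$

Apply (16) to the constrained problem, and compare $W^{(i)}$ with $W^\circ$ with its $i$th row zeroed. This gives

$$|B^{(i)}-B^\circ|^2\le2|g_i||W_i^\circ|+|X_i|^2|W_i^\circ|^2.$$

We also have $\sum_i|g_i|^2\le2M\|X\|^2$ and $|h_i|\le|g_i|+\|X\|\,|B^{(i)}-B^\circ|$. It follows that $\sum_i\mathbb E|h_i|^2\le KN^2$.

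Given the other columns, the entries of $X_i$ are independent Gaussians with variances in $[1/\kappa,\kappa]$. Thus $h_i$ is conditionally Gaussian. By Lemma 7(a), its conditional covariance lies between $cNI$ and $KNI$ with probability at least $\mathbb P(\mathcal E)$. By Jensen's and Markov's inequalities, the expected number of indices whose conditional mean exceeds $K\sqrt N$ in norm is at most $N/2$, for large $K$.

When both bounds hold, the conditional density of $h_i/\sqrt N$ is bounded below on any fixed ball. Since $\lambda_1/\sqrt N\in[1/\kappa,\kappa]$, the conditions in (29) then hold with conditional probability at least $c$. Hence $\mathbb E|\mathcal J|\ge cN$, and (28) gives $\mathbb E(\Phi_v-\Phi)\ge cN$. Both values are $K\sqrt N$-Lipschitz functions of $X$, so their variances are $O(N)$. This proves the claimed gap.

Finally, take a finite $\eta$-net of the unit sphere of $\mathbb V$. With high probability, $\mathcal E$ holds, the gap holds at every point of the net, and all minimizers satisfy $|\hat W|\le K_0$, so that $\Phi=\min\mathcal H$. Suppose that $\sigma_{\min}(\hat W)\le\eta$. Then $|\hat Wv|\le(1+K_0)\eta$ for some $v$ in the net. The matrix $\hat W(I-vv^\top)$ is feasible for $\Phi_v$, and $\mathcal H$ is $KN$-Lipschitz on the ball. Hence $\Phi_v-\Phi\le K\eta N$, which is impossible for small $\eta$. Enlarging $K_0$ if necessary, we obtain (A2). ∎

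## References

A. Auddy, H. Zou, K. Rahnama Rad and A. Maleki. Approximate leave-one-out cross validation for regression with $\ell_1$ regularizers. *AISTATS*, 2024.

P. C. Bellec. Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference I. arXiv:2501.02624, 2025.

P. C. Bellec. Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference II: General convex penalties. arXiv:2611.21877, 2026.

P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics*, 49, 2021.

G. E. P. Box and D. R. Cox. An analysis of transformations. *Journal of the Royal Statistical Society B*, 26, 1964.

S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.

J. Ding, R. Eldan and A. Zhai. On multiple peaks and moderate deviations for the supremum of Gaussian field. *Annals of Probability*, 43, 2015.

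R. Ghane, V. Malik and B. Hassibi. A convex Gaussian min–max theorem for matrix variables. arXiv:2612.44434, 2026.

H. Lin, S. Liu, A. Maleki, V. Mirrokni, C. Shang, D. P. Woodruff, H. Yang and W. Zhang. On the accuracy of approximate leave-one-out with blockwise nonsmooth regularization in high-dimensions. arXiv:2610.27502, 2026.

B. Loureiro, G. Sicuro, C. Gerbelot, A. Pacco, F. Krzakala and L. Zdeborová. Learning Gaussian mixtures with generalized linear models: Precise asymptotics in high-dimensions. *NeurIPS*, 2021.

J. Lyu, K. Zhou and Y. Zhong. A statistical theory of overfitting for imbalanced classification. arXiv:2502.11323, 2025.

P. Nobel, D. LeJeune and E. J. Candès. RandALO: Out-of-sample risk estimation in no time flat. arXiv preprint, 2024.

T. Obuchi and Y. Kabashima. Accelerating cross-validation in multinomial logistic regression with $\ell_1$-regularization. *Journal of Machine Learning Research*, 19, 2018. arXiv:1711.05420.

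K. Rahnama Rad and A. Maleki. A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. *Journal of the Royal Statistical Society B*, 82, 2020.
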